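\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\D}{D}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_{p,k}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Intrinsic Cram\'er-Rao Bounds for Low-Rank Structured Elliptical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the intrinsic Cram\'er-Rao bounds of Bouchard, Breloy, Ginolhac, Renaux and Pascal for elliptical samples whose covariance matrix is the identity plus a matrix of fixed rank.
The Fisher information is read from a single block matrix.
One application of Bessel's inequality then gives their bound on the total error, their closed-form bound on the subspace error, and a third bound that they conjectured.
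No explicit basis, connection or general Cram\'er-Rao theorem on manifolds is needed.
The curvature terms, which the original statements neglect, are kept as an explicit factor at every sample size.
As a complement, we show that this factor cannot simply be deleted, but that it can be replaced by $1-o(1)$ as the sample size grows.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lliptical} distributions are a standard model for heavy-tailed multivariate data~\cite{OTKP12}.
When a signal occupies a $k$-dimensional subspace of $\mathbb{C}^p$ and is observed in white noise, they are combined with the spiked model~\cite{J01}, in which the covariance matrix is the identity plus a matrix of rank $k$.
Both this matrix and its range belong to manifolds, so it is natural to measure estimation errors geometrically.

Smith~\cite{S05} derived Cram\'er-Rao bounds for such errors and applied them to the Gaussian spiked model, and Boumal~\cite{B13} adapted the theory to quotient manifolds.
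On this basis, Bouchard \emph{et al.}~\cite{BBGRP21} treated the elliptical spiked model.
Their main statistical result%
\footnote{
See~\cite[section V]{BBGRP21}; we follow the numbering of the arXiv version of January 2020.
The optimization algorithms of that paper are not discussed here.
}
describes the Fisher information matrix $F$ and states that, curvature terms being neglected, unbiased estimators built from $n$ samples satisfy
\begin{equation*}
\E[d]\geq\tr(F^{\dagger}),
\qquad
\E[\delta_{\G}^2]\geq\frac{p-k}{n\alpha^{++}}\sum_{i=1}^k\frac{1+\sigma_i}{\sigma_i^2}.
\end{equation*}
Here $d$ is a divergence inspired by~\cite{BS09}, $\delta_{\G}$ is the Grassmann distance, the $\sigma_i$ are the spikes, and $\alpha^{++}$ depends on the density generator.
They also conjecture that $\E[d]\geq\tr(\widetilde{F}^{-1})$ for a submatrix $\widetilde{F}$ of $F$.
Related subspace bounds appear in~\cite{AD20,C21,W21}, and the intrinsic theory for elliptical models is surveyed in~\cite{B23}.
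We revisit this result along three lines.

\subsection{Fisher information}

The derivation in~\cite{BBGRP21} imports the Fisher metric of~\cite{BGRB19}, pulls it back, builds an orthonormal basis from six families of vectors, and eliminates cross terms with the Woodbury identity.
The closed form requires a further computation in that basis.
Here, the block structure, the ranks and the closed form are all read from the whitened velocity of the covariance matrix.
The underlying variance formula is known~\cite{BA13,BGRB19}, and we include its proof, following~\cite{BA13}.
Wahl~\cite{W21} likewise works in a basis adapted to the covariance matrix, for Gaussian data and the Frobenius loss.

\subsection{Cram\'er-Rao inequalities}

The inequalities of~\cite{BBGRP21} rest on the general theorems of~\cite{S05,B13}.
These involve the Levi-Civita connection, a curvature expansion of the logarithm and horizontal lifts.
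They concern Riemannian distances, which is why the third bound remained a conjecture.
We use neither theorem.
We only keep their classical starting point, which is to differentiate the unbiasedness condition (see also~\cite{H91,OC95}), and we apply Bessel's inequality to the scores along eigenvectors of the Fisher information.
This takes a few lines and is unaffected by the singularity of $F$.
As it does not require the error vector to be a logarithm, it gives the three bounds at once.

\subsection{Curvature terms}

Our inequalities hold for every $n$, with a factor $(1-\kappa)^2$ that accounts for the terms neglected in~\cite{BBGRP21}.
Their proof is complete at the end of section~\ref{sec:bounds}.
Section~\ref{sec:curv} is a complement that examines when this neglect is justified.
It uses finite differences in the manner of Chapman and Robbins~\cite{CR51}; for a general asymptotic theory on manifolds, see~\cite{SLL25}.

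\section{Background}

\subsection{Elliptical distributions}

We observe $n$ independent copies of $x\in\mathbb{C}^p$ with density
\begin{equation*}
f(x|R)=\det(R)^{-1}g(x^HR^{-1}x),
\end{equation*}
where $R$ is Hermitian positive definite.
The density of $R^{-1/2}x$ is radial, so $x=\sqrt{q}\,R^{1/2}u$, where $u$ is uniform on the unit sphere and independent of $q=x^HR^{-1}x$.
We set
\begin{equation*}
w=-\frac{q\,g'(q)}{g(q)},
\qquad
\alpha^{++}=\frac{\E[w^2]}{p(p+1)}.
\end{equation*}
The usual Cram\'er-Rao regularity is assumed: $\alpha^{++}$ is finite, and both $\int f=1$ and the unbiasedness condition may be differentiated under the integral sign.
In particular, scores have zero mean.

\subsection{Low-rank model and parameter space}

Let $1\leq k<p$.
The model is
\begin{equation*}
R=I_p+H,\qquad H=U\Sigma U^H,
\end{equation*}
where $U\in\mathbb{C}^{p\times k}$ has orthonormal columns and $\Sigma$ is Hermitian with eigenvalues $\sigma_1,\dots,\sigma_k>0$.
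The parameter $H$ ranges over the manifold $\M$ of positive semi-definite matrices of rank $k$.
Its representative $(U,\Sigma)$ may be replaced with $(UO,O^H\Sigma O)$ for any unitary $O$.
The principal subspace is identified with the projector $P=UU^H$.

Complete $U$ into a unitary matrix $[U\;U_\perp]$.
A tangent vector at $(U,\Sigma)$ has the form $(U_\perp K+U\Omega,\,S)$, with $K\in\mathbb{C}^{(p-k)\times k}$, $\Omega$ skew-Hermitian and $S$ Hermitian.
We write it as a triple $\xi=(K,\Omega,S)$.
The metric of~\cite{BBGRP21} is
\begin{multline}
\|\xi\|^2=\|K\|_F^2+\tfrac12\|\Omega\|_F^2\\
+\alpha\tr\big((\Sigma^{-1}S)^2\big)+\beta\big(\tr(\Sigma^{-1}S)\big)^2,
\label{eq:metric}
\end{multline}
where $\alpha>0$ and $\beta>-\alpha/k$.
By the product rule, the velocities of $H$ and $P$ along $\xi$ are, in the basis $[U\;U_\perp]$,
\begin{equation}
\dot H=\begin{pmatrix}S+[\Omega,\Sigma]&\Sigma K^H\\K\Sigma&0\end{pmatrix},
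\quad
\dot P=\begin{pmatrix}0&K^H\\K&0\end{pmatrix},
\label{eq:vel}
\end{equation}
with $[\Omega,\Sigma]=\Omega\Sigma-\Sigma\Omega$.
They carry three Euclidean norms:
\begin{itemize}
\item $|\dot H|_\delta$ is the smallest norm of a triple with velocity $\dot H$. This is the quotient metric on $\M$, whose distance is denoted $\delta$.
\item $|\dot H|_d$ is the norm of the unique triple with velocity $\dot H$ and $\Omega=0$.
\item $|\dot P|_{\G}=\|K\|_F$ is the Grassmann metric.
\end{itemize}

\section{Intrinsic Cram\'er-Rao lower bounds}
\label{sec:bounds}

Section~\ref{sub:err} writes each error measure as the squared norm of an error vector.
Section~\ref{sub:fim} computes the Fisher information, and section~\ref{sub:ineq} proves the bounds.

\subsection{Error measures and error vectors}
\label{sub:err}

Let $\widehat H$ be an estimate of $H$.
By the singular value decomposition, representatives can be chosen so that $U^H\widehat U=\cos\Theta$, where $\Theta$ is diagonal with entries in $[0,\pi/2]$.
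With $L=\log(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})$, the error measures of~\cite{BBGRP21} are
\begin{equation*}
\delta_{\G}^2=\|\Theta\|_F^2,
\qquad
d=\|\Theta\|_F^2+\alpha\|L\|_F^2+\beta(\tr L)^2.
\end{equation*}
The matrix $(I_p-P)\widehat U$ has Gram matrix $\sin^2\Theta$.
Hence $\widehat U=U\cos\Theta+V\sin\Theta$, where the columns of $V$ associated with nonzero angles are orthonormal and orthogonal to $U$, and the others vanish.
As in~\cite{BS09,BBGRP21}, join $(U,\Sigma)$ to $(\widehat U,\widehat\Sigma)$ by
\begin{equation}
U_t=U\cos t\Theta+V\sin t\Theta,
\qquad
\Sigma_t=\Sigma^{1/2}e^{tL}\Sigma^{1/2}.
\label{eq:path}
\end{equation}
We have $U_t^H\dot U_t=0$ and $\|\dot U_t\|_F=\|\Theta\|_F$, and $\Sigma_t^{-1}\dot\Sigma_t$ is similar to $L$.
This path thus has $\Omega=0$ and constant squared speed $d$.
In particular, $\delta^2\leq d$.

We consider three error vectors $X$, each with its norm $|\cdot|$.%
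\footnote{
If an angle equals $\pi/2$, or if there are several shortest geodesics, any measurable choice is made.
In cases (a) and (c), $X$ is the Riemannian logarithm; see~\cite{EAS98} for (c).
No formula for $X$ is needed in case (a).
}
\begin{itemize}
\item[(a)] $X$ is the initial velocity of a shortest geodesic $[0,1]\to\M$ from $H$ to $\widehat H$, and $|X|_\delta^2=\delta^2$.
\item[(b)] $X$ is the initial velocity of $H$ along~\eqref{eq:path}, and $|X|_d^2=d$.
\item[(c)] $X$ is the initial velocity of $P$ along~\eqref{eq:path}, and $|X|_{\G}^2=\delta_{\G}^2$.
\end{itemize}
Let $y$ stand for $H$ in cases (a) and (b), and for $P$ in case (c).
Then $X=X(y,\widehat y)$ is a matrix, and $\D X[\dot y]$ denotes its ordinary derivative with respect to $y$ in the direction $\dot y$.

\begin{definition}
\label{def:unb}
An estimator is unbiased for $X$ if $\E[X]=0$ for every value of the parameter.
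Its curvature term is the linear map
\begin{equation*}
\mathcal{C}\dot y=\E\big[\dot y+\D X[\dot y]\big],
\end{equation*}
and $\kappa=\min(1,\|\mathcal{C}\|)$, where $\|\mathcal{C}\|$ is the operator norm for $|\cdot|$.
\end{definition}

For the flat error $X=\widehat y-y$, one has $\mathcal{C}=0$.
Neglecting the curvature terms, as in~\cite{BBGRP21}, amounts to setting $\mathcal{C}=0$ in general.%
\footnote{
Ordinary and covariant derivatives of $X$ differ by a term linear in $X$, whose mean is zero.
So $\mathcal{C}$ maps the tangent space to itself, and in cases (a) and (c) it is the identity minus the mean Hessian of half the squared distance.
The curvature terms of~\cite{S05,B13} come from expanding this quantity.
}

\subsection{Fisher information matrix}
\label{sub:fim}

The score $s_\xi$ is the derivative along $\xi$ of the log-likelihood of the $n$ samples.
The Fisher information matrix $F$ represents the quadratic form $\E[s_\xi^2]$ in an orthonormal basis for~\eqref{eq:metric} adapted to the components $K$, $\Omega$, $S$.
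The spectra and ranks below do not depend on the choice of this basis.

\begin{proposition}
\label{prop:fim}
Let $N=(I_k+\Sigma)^{-1/2}$ and $B=N(S+[\Omega,\Sigma])N$. Then
\begin{multline}
\tfrac1n\E[s_\xi^2]=2\alpha^{++}\|K\Sigma N\|_F^2\\
+\alpha^{++}\|B\|_F^2+(\alpha^{++}-1)(\tr B)^2,
\label{eq:fim}
\end{multline}
and this quantity vanishes if and only if $\dot H=0$.
\end{proposition}

\begin{IEEEproof}
In the basis $[U\;U_\perp]$, the matrix $R^{-1/2}$ is block diagonal with blocks $N$ and $I_{p-k}$.
By~\eqref{eq:vel},
\begin{equation}
A:=R^{-1/2}\dot HR^{-1/2}=\begin{pmatrix}B&(K\Sigma N)^H\\K\Sigma N&0\end{pmatrix}.
\label{eq:A}
\end{equation}
Differentiating $\log f$ shows that the score of one sample is $w\,u^HAu-\tr A$.

Let $z=\|z\|u$ be a standard complex Gaussian vector.
In an eigenbasis of $A$, the $|z_i|^2$ are independent unit exponentials, so $\E[(z^HAz)^2]=\|A\|_F^2+(\tr A)^2$.
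Dividing by $\E\|z\|^4=p(p+1)$ gives $\E[(u^HAu)^2]$.
As $w$ is independent of $u$, and the scores of the $n$ samples are independent and centered,
\begin{equation*}
\tfrac1n\E[s_\xi^2]=\alpha^{++}\big(\|A\|_F^2+(\tr A)^2\big)-(\tr A)^2.
\end{equation*}
With~\eqref{eq:A}, this is~\eqref{eq:fim}.

Since $\E[u^HAu]=\tr A/p$ and scores are centered, $\E[w]=p$, whence $\alpha^{++}\geq p/(p+1)$.
As $(\tr B)^2\leq k\|B\|_F^2$, the second line of~\eqref{eq:fim} is at least $\frac{p-k}{p+1}\|B\|_F^2$.
So~\eqref{eq:fim} vanishes exactly when $K=0$ and $B=0$, that is, when $\dot H=0$.
\end{IEEEproof}

\begin{corollary}
\label{cor:fim}
The Fisher information matrix has the form
\begin{equation*}
F=\begin{pmatrix}F_{U_\perp}&0&0\\0&F_U&F_{U,\Sigma}\\0&F_{\Sigma,U}&F_\Sigma\end{pmatrix}.
\end{equation*}
Its lower right $2k^2\times2k^2$ block has rank $k^2$, and its restriction $\widetilde F=\operatorname{diag}(F_{U_\perp},F_\Sigma)$ to $\Omega=0$ is invertible.%
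\footnote{
Proposition 9 of~\cite{BBGRP21} also lists $F_U$ as invertible.
In fact, by proposition~\ref{prop:fim}, its kernel consists of the $\Omega$ that commute with $\Sigma$, and contains $\mathrm{i}I_k$.
None of the bounds depends on that claim.
}
The eigenvalues of $F_{U_\perp}$ are $2n\alpha^{++}\sigma_i^2/(1+\sigma_i)$, $1\leq i\leq k$, each repeated $2(p-k)$ times.
\end{corollary}

\begin{IEEEproof}
No term of~\eqref{eq:fim} couples $K$ with $(\Omega,S)$.
The second line is positive definite in $B$, and $S\mapsto B$ is a bijection of the $k^2$-dimensional space of Hermitian matrices when $\Omega=0$.
In an eigenbasis of $\Sigma$, the first line gives the weight $2\alpha^{++}\sigma_i^2/(1+\sigma_i)$ to each of the $2(p-k)$ real coordinates of the $i$th column of $K$.
\end{IEEEproof}

\subsection{Inequalities}
\label{sub:ineq}

\begin{theorem}
\label{thm:main}
Let $n\geq1$.
An estimator that is unbiased for the error vector (a), (b) or (c) satisfies, respectively,
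\begin{align}
\E[d]\geq\E[\delta^2]&\geq(1-\kappa)^2\tr(F^\dagger),\label{eq:a}\\
\E[d]&\geq(1-\kappa)^2\tr(\widetilde F^{-1}),\label{eq:b}\\
\E[\delta_{\G}^2]&\geq(1-\kappa)^2\tr(F_{U_\perp}^{-1}),\label{eq:c}
\end{align}
where $F^\dagger$ is the Moore-Penrose inverse and
\begin{equation}
\tr(F_{U_\perp}^{-1})=\frac{p-k}{n\alpha^{++}}\sum_{i=1}^k\frac{1+\sigma_i}{\sigma_i^2}.
\label{eq:closed}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume $\E|X|^2<\infty$.
Differentiating $\E[X]=0$ along $\xi$ gives $\E[Xs_\xi]+\E[\D X[\dot y]]=0$, that is,
\begin{equation}
\E[Xs_\xi]=\dot y-\mathcal{C}\dot y.
\label{eq:diff}
\end{equation}

According to the case, let $\lambda_j$ be the nonzero eigenvalues of $F$, $\widetilde F$ or $F_{U_\perp}$.
Let $\xi_j$ be corresponding orthonormal eigenvectors, viewed as triples, and let $\dot y_j$ be their velocities.
Then $|\dot y_j|=1$.
In cases (b) and (c), this is the definition of the norm.
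In case (a), $\xi_j$ is orthogonal to $\ker F=\{\xi:\dot H=0\}$, so it is the shortest triple with its velocity.

The random variables $s_{\xi_j}/\sqrt{\lambda_j}$ are orthonormal.
Bessel's inequality, applied to each orthonormal coordinate of $X$, and~\eqref{eq:diff} yield
\begin{equation}
\E|X|^2\geq\sum_j\frac{|\E[Xs_{\xi_j}]|^2}{\lambda_j}\geq(1-\kappa)^2\sum_j\frac1{\lambda_j}.
\label{eq:bessel}
\end{equation}
Together with $d\geq\delta^2$, this proves~\eqref{eq:a}--\eqref{eq:c}.
The eigenvalues in corollary~\ref{cor:fim} give~\eqref{eq:closed}.
\end{IEEEproof}

When the curvature term is neglected, \eqref{eq:a}, \eqref{eq:c} and~\eqref{eq:closed} are the bounds of~\cite{BBGRP21}, and~\eqref{eq:b} is the bound conjectured there.

\section{Role of the curvature terms}
\label{sec:curv}

This section is not used in the proof above.
It shows that some correction factor is necessary for finite $n$, and that none is needed to first order in $1/n$.

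\subsection{Finite sample size}

For $n\geq k$, estimate the principal subspace by the span of the first $k$ samples.
Almost surely, no angle equals $\pi/2$.
The reflection $2P-I_p$ commutes with $R$, so it preserves the law of the data.
It changes $V$ into $-V$ in~\eqref{eq:path}, and hence changes the sign of the error vector (c).
The estimator is therefore unbiased for (c).
Its error is at most $k\pi^2/4$, whereas~\eqref{eq:closed} tends to infinity as $\sigma_1\to0$.
Thus unbiasedness does not imply~\eqref{eq:c} with the factor deleted.

\subsection{Large sample size}

The next result also shows that a single notion of unbiasedness on $\M$ suffices for all three bounds.
We assume that $g>0$ and that, along every smooth curve $H_t$ with $H_0=H$, the ratio $\ell_t=f(x|I_p+H_t)/f(x|I_p+H)$ is differentiable at $t=0$ in $L^2$.
By dominated convergence, this holds for Gaussian and Student $t$-distributions.
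Expectations and the $L^2$ norm $\|\cdot\|_2$ refer to the fixed parameter $H$.

\begin{proposition}
\label{prop:asym}
Consider a sequence of estimators that are unbiased for $X$ and satisfy $\E|X|^2=O(1/n)$.
In cases (a) and (b), all of \eqref{eq:a}--\eqref{eq:c} hold with $1-o(1)$ in place of $(1-\kappa)^2$.
In case (c), so does~\eqref{eq:c}.
\end{proposition}

\begin{IEEEproof}
Fix a small $r>0$.
Let $\mathcal{E}=\{|X|>r\}$, whose probability is $O(1/n)$, and $Y=X-X\one_{\mathcal{E}}$.
Fix a triple $\xi$ and a curve $H_t$ with the corresponding velocity, and take $t=n^{-3/4}$.
We first prove the following substitute for~\eqref{eq:diff}:
\begin{equation}
\E[Ys_\xi]\longrightarrow\dot y.
\label{eq:lim}
\end{equation}

The likelihood ratio of the sample is $\Lambda=\prod_m(1+h_m)$, where the $h_m=\ell_t(x_m)-1$ are independent and centered, with variance $v=O(t^2)$.
Hence
\begin{equation*}
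\Big\|\Lambda-1-\sum_mh_m\Big\|_2^2=(1+v)^n-1-nv=O(n^2t^4).
\end{equation*}
By assumption, $\|\sum_mh_m-ts_\xi\|_2^2=o(nt^2)$.
Moreover, $s_\xi/\sqrt n$ converges in law to a Gaussian variable with the same variance, so $s_\xi^2/n$ is uniformly integrable.
Therefore
\begin{equation}
\|\Lambda-1-ts_\xi\|_2=o(t\sqrt n),
\quad
\|s_\xi\one_{\mathcal{E}}\|_2=o(\sqrt n).
\label{eq:lr}
\end{equation}

In each case, $\widehat y$ is the endpoint of a path that depends smoothly on its initial point $y$ and velocity $X$.
By the inverse function theorem, $X$ is smooth near $\widehat y=y$, with
\begin{equation}
X(y,\widehat y)=\widehat y-y+O(\|\widehat y-y\|_F^2).
\label{eq:local}
\end{equation}
The error vector $X_t$ at $H_t$ then satisfies
\begin{equation}
X_t=Y-t\dot y+O\big(t|X|+t^2+|X|\one_{\mathcal{E}}\big).
\label{eq:shift}
\end{equation}
Outside $\mathcal{E}$, this is Taylor's formula.
On $\mathcal{E}$, it follows from $X_t=O(1+|X|)$.
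The latter holds by the triangle inequality in case (a), by boundedness in case (c), and in case (b) because $\|L\|_F=\|\log\widehat\Sigma\|_F+O(1)$ locally uniformly in $H$.

We have $\E[|X|\one_{\mathcal{E}}]\leq\E|X|^2/r=o(t)$, and thus $\E[Y]=o(t)$.
Since $\|X\|_2=O(n^{-1/2})$, the Cauchy-Schwarz inequality and~\eqref{eq:lr} give
\begin{gather*}
\E[|X|\Lambda]=o(1),\qquad\E[|X|\one_{\mathcal{E}}\Lambda]=o(t),\\
\E[Y\Lambda]=t\,\E[Ys_\xi]+o(t).
\end{gather*}
Unbiasedness at $H_t$ reads $\E[X_t\Lambda]=0$.
Inserting~\eqref{eq:shift} and dividing by $t$ proves~\eqref{eq:lim}.

Finally, let $X'$ be the error vector of the inequality to be proved.
By~\eqref{eq:local}, $X'=TX+O(|X|^2)$ for small $X$, where $T$ is either the identity or the linear map $\dot H\mapsto\dot P$.
Thus $|X'|^2\geq|TY|^2-cr|X|^2$, where $TY$ is measured in the norm of $X'$ and $c$ does not depend on $r$.
Apply the first inequality of~\eqref{eq:bessel} to $TY$, and note that $\xi_j$ and $\lambda_j/n$ do not depend on $n$.
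By~\eqref{eq:lim},
\begin{equation*}
\liminf_{n\to\infty}\,n\,\E|X'|^2\geq\sum_j\frac n{\lambda_j}-O(r).
\end{equation*}
Letting $r\to0$ ends the proof.
\end{IEEEproof}

The condition $\E|X|^2=O(1/n)$ can be dropped whenever the error measure is at least $|X|^2$, because only subsequences with mean error $O(1/n)$ need to be considered.
This covers each inequality with its own error vector.
It also covers the conjectured bound~\eqref{eq:b} for estimators that are unbiased in the Riemannian sense (a).

\section{Conclusions and perspectives}

The intrinsic Cram\'er-Rao bounds of the low-rank elliptical model follow from the block matrix~\eqref{eq:A} and Bessel's inequality~\eqref{eq:bessel}.
The same argument gives the bound conjectured in~\cite{BBGRP21} and keeps track of the neglected terms.
Since it only requires the error measure to be the squared norm of an error vector, it may be useful for other structured models whose Riemannian distance has no closed form.
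The best rate for the $o(1)$ term in proposition~\ref{prop:asym} remains to be determined.

\begin{thebibliography}{99}

\bibitem{OTKP12}
E.~Ollila, D.~E. Tyler, V.~Koivunen, and H.~V. Poor, ``Complex elliptically symmetric distributions: Survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~11, 2012.

\bibitem{J01}
I.~M. Johnstone, ``On the distribution of the largest eigenvalue in principal components analysis,'' \emph{Ann. Statist.}, vol.~29, no.~2, 2001.

\bibitem{S05}
S.~T. Smith, ``Covariance, subspace, and intrinsic Cram\'er-Rao bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~53, no.~5, pp.~1610--1630, 2005.

\bibitem{B13}
N.~Boumal, ``On intrinsic Cram\'er-Rao bounds for Riemannian submanifolds and quotient manifolds,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~7, pp.~1809--1821, 2013.

\bibitem{BBGRP21}
F.~Bouchard, A.~Breloy, G.~Ginolhac, A.~Renaux, and F.~Pascal, ``A Riemannian framework for low-rank structured elliptical models,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~1185--1199, 2021; arXiv:2001.01141.

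\bibitem{BS09}
S.~Bonnabel and R.~Sepulchre, ``Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, no.~3, 2009.

\bibitem{AD20}
H.~Abeida and J.-P. Delmas, ``Efficiency of subspace-based estimators for elliptical symmetric distributions,'' \emph{Signal Process.}, vol.~174, 2020.

\bibitem{C21}
A.~Collas, F.~Bouchard, A.~Breloy, G.~Ginolhac, C.~Ren, and J.-P. Ovarlez, ``Probabilistic PCA from heteroscedastic signals: Geometric framework and application to clustering,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~6546--6560, 2021.

\bibitem{W21}
M.~Wahl, ``Van Trees inequality, group equivariance, and estimation of principal subspaces,'' arXiv:2107.08723, 2021.

\bibitem{B23}
F.~Bouchard, A.~Breloy, A.~Collas, A.~Renaux, and G.~Ginolhac, ``The Fisher-Rao geometry of CES distributions,'' arXiv:2310.01032, 2023.

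\bibitem{BGRB19}
A.~Breloy, G.~Ginolhac, A.~Renaux, and F.~Bouchard, ``Intrinsic Cram\'er-Rao bounds for scatter and shape matrices estimation in CES distributions,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~2, pp.~262--266, 2019.

\bibitem{BA13}
O.~Besson and Y.~I. Abramovich, ``On the Fisher information matrix for multivariate elliptically contoured distributions,'' \emph{IEEE Signal Process. Lett.}, vol.~20, no.~11, 2013.

\bibitem{H91}
H.~Hendriks, ``A Cram\'er-Rao type lower bound for estimators with values in a manifold,'' \emph{J. Multivariate Anal.}, vol.~38, no.~2, 1991.

\bibitem{OC95}
J.~M. Oller and J.~M. Corcuera, ``Intrinsic analysis of statistical estimation,'' \emph{Ann. Statist.}, vol.~23, no.~5, pp.~1562--1581, 1995.

\bibitem{CR51}
D.~G. Chapman and H.~Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, vol.~22, no.~4, 1951.

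\bibitem{SLL25}
L.~Sun, Z.~Lin, and L.~Liu, ``Toward an asymptotic efficiency theory on regular parameter manifolds,'' arXiv:2510.13703, 2025.

\bibitem{EAS98}
A.~Edelman, T.~A. Arias, and S.~T. Smith, ``The geometry of algorithms with orthogonality constraints,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~20, no.~2, 1998.

\end{thebibliography}

\end{document}
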